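# The Exact Price of an Unknown Variation Budget in Generalized Linear Bandits under Reactive Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for Generalized Linear Bandits (GLBs) under parameter drift are tuned with the variation budget $B$. The known ways of learning this budget assume that the parameters were fixed before play began. We let the parameters react to the agent, and determine all the regret guarantees that can then be had without knowing $B$. For every $U\in[\sqrt T,T]$ we give one algorithm whose regret, simultaneously for all $B$, is of order
$$U+B^{1/3}T^{2/3}+\frac{T\,B^{2/5}}{U^{3/5}}+\frac{T\,B}{U}.$$
The bound holds on arbitrary exogenous arm-sets, up to factors polynomial in the dimension, the slope ratio and $\log T$. Conversely, every agent whose stationary regret is $U$ suffers this much (capped at $T$) at every $B$, already with two fixed arms. Hence the rate $B^{1/3}T^{2/3}$ is attainable without tuning on $1\le B\le\sqrt T$, and the upper end cannot be raised. An agent with stationary regret $\sqrt T$ pays $T^{7/10}$ at $B=1$. The algorithm measures its own prediction error through the correlation of its residuals. The lower bound builds a drift that cancels this correlation.

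## 1. Introduction

**Parameter drift and its budget.** In a non-stationary GLB the mean reward of an arm $x$ is $\mu(\langle x,\theta_\star^t\rangle)$, and the parameter $\theta_\star^t$ travels a total distance $B$. Faury, Russac, Abeille and Calauzènes (2021) gave the first valid analysis of this model. They obtained the minimax rate $B^{1/3}T^{2/3}$ on orthogonal arm-sets and $B^{1/5}T^{4/5}$ in general. Since $B$ is rarely available, they also proposed a way to learn it online.

**Drift that reacts to the agent.** Their environment commits to the whole parameter sequence in advance, as do those of later tuning-free methods. Yet their motivating example, user fatigue, is a drift caused by the agent's own recommendations. When non-stationarity is measured by a number of switches, reactive environments are known to rule out adaptation (Marinov and Zimmert, 2021). One might expect the same for the variation budget. We show that the budget can be learned over a polynomially large range, and we find that range exactly.

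**Scope and contributions.** We give **(1)** an algorithm, `AUDIT-GLM`, which knows nothing about $B$, makes no geometric assumption on the arms and tolerates reactive drift (Theorem 1). We prove **(2)** a lower bound that matches its whole regret curve, for every link function (Theorem 2). Together they describe the complete Pareto frontier, which to our knowledge is new even for two-armed bandits. We derive **(3)** the exact conditions under which the minimax rate can be reached without tuning (Corollary 1).

## 2. Preliminaries

The game lasts $T\ge2$ rounds. At round $t$ the environment chooses $\theta_\star^t$ in the Euclidean unit ball $\Theta$ of $\mathbb R^d$. **This choice may depend on all past actions, rewards and parameters, and on private randomness.** The agent then sees an arm-set $\mathcal X_t$ and picks $x_t\in\mathcal X_t$, possibly using a fresh random coin. It receives a reward $r_t$ whose conditional mean is $\mu(\langle x_t,\theta_\star^t\rangle)$. The environment observes the coins only through the actions. The regret and the realized variation are
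$$R_T=\sum_{t=1}^T\Big[\max_{x\in\mathcal X_t}\mu(\langle x,\theta_\star^t\rangle)-\mu(\langle x_t,\theta_\star^t\rangle)\Big],\qquad B_{T,\star}=\sum_{t=1}^{T-1}\|\theta_\star^{t+1}-\theta_\star^t\|.$$
Both are evaluated along the realized trajectory.

**Assumption 1 (Boundedness).** The arm-sets are non-empty compact subsets of the unit ball, and $r_t\in[0,1]$. The known link $\mu:[-1,1]\to[0,1]$ is continuously differentiable, with $0<c_\mu\le\dot\mu\le k_\mu$.

**Assumption 2 (Exogenous arm-sets).** The sequence $\mathcal X_1,\dots,\mathcal X_T$ is arbitrary and unknown to the agent, but does not depend on the play.

Proposition 1 shows that Assumption 2 cannot be dropped. We write $R_\mu=k_\mu/c_\mu$ and let $b$ be a primitive of $\mu$. Assumption 1 implies $c_\mu\le1/2$ and $k_\mu\le R_\mu$. For a confidence level $\delta\in(0,1)$ set
$$\ell=5\log(2dT/\delta),\qquad \Gamma=dR_\mu\ell .$$
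The notation $f\lesssim g$ means $f\le\Gamma^Cg$ for an absolute constant $C$. Our results are stated through the curves
$$\Phi_U(B)=\min\Big\{T,\;U+B^{1/3}T^{2/3}+TB^{2/5}U^{-3/5}+TB/U\Big\}.$$

## 3. Related work: limitations and challenges

### 3.1 Known budgets

The rate $B^{1/3}T^{2/3}$ is due to Besbes et al. (2014) for finitely many arms. Cheung et al. (2019) extended the lower bound to linear bandits. For GLBs with changing arm-sets, Wang et al. (2023) and Lee and Oh (2026) improved the general bound of Faury et al. (2021) to $B^{1/4}T^{3/4}$. For linear bandits, Hu et al. (2026) reached $B^{1/3}T^{2/3}$ with changing arm-sets, a known budget and a parameter path fixed in advance.

### 3.2 Unknown budgets: limitations

**Oblivious drift.** Bandit-over-Bandit tuning (Cheung et al., 2019; Faury et al., 2021) costs an additive $T^{3/4}$. Randomly timed bursts of exploration remove this cost (Auer et al., 2019; Chen et al., 2019), including for GLBs with a fixed arm-set (Wei and Luo, 2021). These methods rely on the environment not responding to the bursts.

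**Reactive drift.** The closest results are those of Marinov and Zimmert (2021) and Qian and Wei (2026), for switching regret. Their adversary withdraws a change as soon as the agent probes it. The term $TB/U$ of $\Phi_U$ is the analogue of their lower bounds, and we claim no novelty for that mechanism. The term $TB^{2/5}U^{-3/5}$ is new, as is the fact that nothing else obstructs adaptation.

### 3.3 Reactive drift: challenges

The following heuristic explains the exponents. An agent with stationary regret $U$ can pull an arm of apparent gap $\Delta$ about $n=U/\Delta$ times. Suppose the true mean of this arm fluctuates by about $\Delta$. No single fluctuation need be detectable, but nearby residuals have covariance $\Delta^2$. Pooling the products of residuals less than $m$ pulls apart reveals this once $nm\Delta^4\gg1$.

A reactive environment can erase the correlation beyond lag $m$ by moving against the evidence every $m$ pulls. This costs a variation of about $n\Delta^2/\sqrt m$. Taking $m=1/(n\Delta^4)$ gives $B\approx U^{3/2}\Delta^{5/2}$, for a regret $\Delta T\approx TB^{2/5}U^{-3/5}$. Taking $m=1$ gives $TB/U$.

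Three difficulties stand between this heuristic and an algorithm. The same arm may never be offered twice. The residuals are not linear in the arms. Finally, the environment sees the noise and can steer any statistic that we compute from it.

## 4. Algorithm and regret bounds

### 4.1 Algorithm

`AUDIT-GLM` runs in *epochs*. Each epoch has a precision $\epsilon=2^{-J}$, which is its target regret per round, and *levels* $j=0,\dots,J-1$ with scales $\Delta_j=2^{-j}$. The constants are
$$\beta=2\sqrt{d\ell},\quad K=16\beta^2,\quad a=\frac1{4dR_\mu},\quad \kappa=\frac{200R_\mu^3\beta^2}{a^2},\quad \lambda=T^{-2},\quad \Lambda=\Gamma^{C_0},$$
where $C_0$ is an absolute constant fixed in Lemma 4. Ties are broken by deterministic rules.

**Step 1: estimation.** The epoch is cut into *blocks* of $\epsilon^{-2}$ rounds. Let $\mathcal D_j$ be the set of past rounds of the current block that were played at level $j$, and let $\mathbf V_j=\mathbf I_d+\sum_{s\in\mathcal D_j}x_sx_s^\top$. Blocks are cut into *phases*. At the start of a phase we compute, for each $j$,
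$$\hat\theta_j\in\arg\min_{\theta\in\Theta}\sum_{s\in\mathcal D_j}\big[b(\langle x_s,\theta\rangle)-r_s\langle x_s,\theta\rangle\big],\qquad \hat f_j(x)=\mu(\langle x,\hat\theta_j\rangle).\tag{1}$$
These predictors stay frozen during the phase. The phase ends with its block, or after a round in which some $\det\mathbf V_j$ exceeds twice its value at the start of the phase.

**Step 2: play.** At round $t$ let $\mathcal A_{t,0}=\mathcal X_t$ and
$$\mathcal A_{t,j+1}=\Big\{x\in\mathcal A_{t,j}:\ \hat f_j(x)\ge\max_{x'\in\mathcal A_{t,j}}\hat f_j(x')-\Delta_j\Big\}.$$
Draw level $j$ with probability $\epsilon/\Delta_j$, and play a uniformly random element of a *spanner* of $\mathcal A_{t,j}$. A spanner is a subset of at most $d$ arms such that every arm of the set is a linear combination of them with coefficients in $[-2,2]$. One exists for every compact set (Awerbuch and Kleinberg, 2008). With the remaining probability $\epsilon$ the round is *idle*: play any arm and ignore the reward.

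**Step 3: batching.** For each level $j$ and each *window* $m\in\{1,4,\dots,\Delta_j^{-2}\}$ we keep a chain of buffers, with threshold $N_m=\lceil2\kappa md\ell\rceil$. Every round played at level $j$ enters the first buffer of each chain of that level. For a set of rounds $G$, let $\mathbf W_G=\lambda\mathbf I_d+\sum_{s\in G}x_sx_s^\top$.

When buffer $i$ holds at least $N_m$ rounds, it is emptied into a set $G$. As long as some $s\in G$ has $x_s^\top\mathbf W_G^{-1}x_s>1/(\kappa m)$, we remove that round from $G$. The final $G$ is a *batch* of *layer* $i$. The removed rounds then enter buffer $i+1$ together. All buffers are cleared when a phase ends.

**Step 4: audit.** With the residuals $\xi_s=r_s-\hat f_j(x_s)$, the *score* of a batch is
$$Z_G=\min\Big\{K,\ \sum_{s,s'\in G,\ s\ne s'}\xi_s\,\xi_{s'}\;x_s^\top\mathbf W_G^{-1}x_{s'}\Big\}.$$
Let $S_{j,m}$ be the sum of the scores of level $j$ and window $m$ since the start of the epoch. Let $F_j$ be the number of batches of level $j$ and window $\Delta_j^{-2}$ in the epoch with $Z_G=K$. An *alarm* is raised if, for some $j$ and $m$,
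$$S_{j,m}>\frac{\Lambda A_j}{\sqrt m}\quad\text{or}\quad F_j>\Lambda\epsilon^2T,\qquad\text{where } A_j=\frac{\epsilon^2T}{\Delta_j}+\sqrt{\frac{\epsilon T}{\Delta_j}}.\tag{2}$$

> **Algorithm 1: `AUDIT-GLM`**
>
> **Input.** Horizon $T$, allowance $U\in[\sqrt T,T]$, confidence $\delta$, link $\mu$.
>
> **Initialization.** Start an epoch with $J=\lfloor\log_2(T/U)\rfloor$.
>
> **For** $t=1,\dots,T$:
> 1. If a phase starts, compute the predictors (1).
> 2. Draw a level, play $x_t$ and observe $r_t$.
> 3. Update the buffers and score the new batches.
> 4. If (2) holds, discard all data and start a new epoch with $J\leftarrow J-1$.

When $J=0$ all rounds are idle and there is no alarm. In every epoch $\epsilon\ge U/T$, and so $\epsilon^2T\ge1$.

*Remark.* Steps 1 and 2 combine familiar tools: nested elimination (Auer, 2002), inverse-gap sampling (Abe and Long, 1999) and determinant-triggered updates (Abbasi-Yadkori et al., 2011). The buffers follow the merging pattern of Bentley and Saxe (1980). Estimating an estimator's own error by an off-diagonal quadratic form is an idea from adaptive confidence sets (Robins and van der Vaart, 2006). Program (1) is convex, and no non-convex projection is needed.

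### 4.2 Regret bound

**Theorem 1.** *Under Assumptions 1 and 2, for every $U\in[\sqrt T,T]$ and every reactive environment, `AUDIT-GLM` satisfies, with probability at least $1-\delta$,*
$$R_T\lesssim\Phi_U(B_{T,\star}).$$

The bound involves the variation that actually occurred. Taking $\delta=1/T$ gives $\mathbb E[R_T]\lesssim\Phi_U(\mathbb E[B_{T,\star}])$, because $\Phi_U$ is concave.

Define
$$\mathfrak R^\star(B)=\min\{T,\sqrt T+B^{1/3}T^{2/3}\}.$$
If a budget $B$ is known, the choice $U=\mathfrak R^\star(B)$ gives $\Phi_U(B)\le4\mathfrak R^\star(B)$. So the minimax rate in $T$ and $B$ holds for GLBs without orthogonality, which Faury et al. (2021) left open. The hidden polynomial in $d$ and $R_\mu$ has high degree, and we have not tried to reduce it.

### 4.3 A matching lower bound

For a given agent, let $\mathfrak R(B)$ be its largest expected regret over the reactive environments that satisfy $B_{T,\star}\le B$ almost surely.

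**Theorem 2.** *Let $\mu$ satisfy Assumption 1. Let $d=1$ and $\mathcal X_t=\{0,1\}$, with Bernoulli rewards. There is $c>0$, depending only on $c_\mu$, such that for every agent the number $U=\mathfrak R(0)$ satisfies $U\ge c\sqrt T$ and*
$$\mathfrak R(B)\ge c\,\Phi_U(B)\qquad\text{for all }B\ge0 .$$

The instance embeds in any dimension, and its arm-set is fixed and orthogonal. For fixed $d$ and $\mu$, every agent is therefore matched by one instance of `AUDIT-GLM` at all budgets at once, up to logarithmic factors.

### 4.4 When can the variation budget be learned online?

**Corollary 1.** *Fix $d$ and $\mu$. Against reactive drift, the following hold up to logarithmic factors.*

1. *Let $-1/2\le\alpha\le\alpha'\le1$. One agent can have regret $\mathfrak R^\star(B)$ for all $B\in[T^\alpha,T^{\alpha'}]$ if and only if $\alpha'\le\min\{1+3\alpha,(1+\alpha)/2\}$.*
2. *Among agents with stationary regret $\sqrt T$, the optimal regret at $B=1$ is $T^{7/10}$.*
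3. *The smallest attainable value of $\sup_{B\ge0}\mathfrak R(B)/\mathfrak R^\star(B)$ is $T^{1/8}$.*

For example, the Bandit-over-Bandit guarantee $T^{3/4}+B^{1/3}T^{2/3}$ corresponds to $\alpha=1/4$. Under reactive drift it can be kept up to $B=T^{5/8}$, and no agent can keep it on a polynomially longer range.

If the arm-sets may react, Theorem 1 fails even for parameters fixed in advance.

**Proposition 1.** *Let $d=3$ and $\mu(z)=(1+z)/2$. Let $\mathfrak R'(B)$ be an agent's largest expected regret when the parameters are fixed in advance with variation at most $B$, and the arm-sets have two elements and may depend on the past. Then $\mathfrak R'(B)\ge cT\min\{1,\sqrt{B/\mathfrak R'(0)}\}$ for an absolute constant $c>0$.*

## 5. Proof sketch

We state here the lemmas behind Theorem 1. Complete proofs are in the appendix. Fix an epoch, a level $j$ and a window $m$, and write $\bar B=k_\mu B_{T,\star}$. All counts and sums run from the start of the epoch to an arbitrary round of it.

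**Batches in place of repeated arms.** Within a batch every arm has small leverage, so it is well represented by the others. A batch thus behaves like $m$ pulls of a single arm.

**Lemma 1 (Batching).** *Every batch has $m\le|G|\lesssim m$. There are at most $\ell$ layers, and the batches of one layer are formed in chronological order and lie in disjoint time intervals. Each block has $\lesssim1$ phases. The number of level-$j$ rounds that belong to no batch of window $m$ is $\lesssim m\epsilon^2T$.*

**Error, noise and reaction.** Faury et al. (2021) separate learning from tracking through a noiseless estimator. We make a similar separation inside each batch. Let $\tau=\min G$, and write $\xi=e+\eta+\omega$ with
$$e_s=\mu(\langle x_s,\theta_\star^\tau\rangle)-\hat f_j(x_s),\qquad \eta_s=r_s-\mu(\langle x_s,\theta_\star^s\rangle).$$
The remainder satisfies
$$|\omega_s|\le D_G:=k_\mu\sum_{t=\tau}^{\max G-1}\|\theta_\star^{t+1}-\theta_\star^t\|.$$
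Let $Z_G^0$ be the score computed from $e+\eta$ in place of $\xi$, and let $E_G=\min\{\|e\|^2,1\}$.

**Lemma 2 (One score).** *We have $|Z_G-Z_G^0|\lesssim\sqrt m\,D_G$ on every trajectory. Moreover $|Z_G^0|\le K$ and, with the filtration $\mathcal G_t$ of Appendix A.2,*
$$\frac{E_G}{2R_\mu}-\frac2T\le\mathbb E[Z_G^0\mid\mathcal G_\tau]\le KE_G .$$

The first statement is what protects the audit. Whatever the environment does with its knowledge of the noise, changing a score by one unit costs it a variation of about $1/\sqrt m$.

The next four lemmas hold on one event $\mathcal E$ of probability at least $1-\delta$. Let $E_{j,m}=\sum_GE_G$, summed over the batches of level $j$ and window $m$.

**Lemma 3 (The audit measures the error).** *With $\rho=A_j/\sqrt m+\sqrt m\bar B$, we have $S_{j,m}\lesssim E_{j,m}+\rho$ and $E_{j,m}\lesssim\max\{S_{j,m},0\}+\rho$.*

**Alarms and silence.** An alarm certifies that the variation is large, while silence certifies that the predictions were good. Call a level-$j$ round $t$ *mispredicted* if $|\mu(\langle x_t,\theta_\star^t\rangle)-\hat f_j(x_t)|>a\Delta_j$. Let $n_j$ be the number of such rounds.

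**Lemma 4 (Alarms).** *If $C_0$ is a large enough absolute constant, an alarm implies $\bar B>\epsilon^3T$.*

**Lemma 5 (Silence).** *Up to and including the last round of the epoch, $\Delta_j^2n_j\lesssim\epsilon^2T+\sqrt{A_j\bar B}+\bar B$.*

**From mispredictions to regret.**

**Lemma 6 (Regret decomposition).** *The regret of the epoch is $\lesssim\epsilon T+\sum_j\min\{\Delta_jT,\ \Delta_j^2n_j/\epsilon\}$.*

Inserting Lemma 5 into Lemma 6 and maximizing over the scale produces the last three terms of $\Phi_U$. Lemma 4 bounds the term $\epsilon T$.

## Conclusion and future work

Under reactive drift, the attainable regret guarantees form the one-parameter family $\Phi_U$. The variation budget can be learned to the extent that the environment cannot afford to erase the correlation of the residuals.

Our bounds are tight in $T$, $B$ and $U$, but not in $d$ or $R_\mu$, and that dependence remains open. It would also be interesting to know the frontier when the environment reacts only after a delay, since this interpolates between our setting and the oblivious one.

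## Organization of the appendix

- Appendix A studies the batches and their scores, and proves Lemmas 1–3.
- Appendix B proves Lemmas 4–6 and Theorem 1.
- Appendix C proves Theorem 2, Corollary 1 and Proposition 1.

## Appendix A. Batches and concentration

### A.1 Proof of Lemma 1

Removing $s$ from $G$ multiplies $\det\mathbf W_G$ by $1-x_s^\top\mathbf W_G^{-1}x_s\le e^{-1/(\kappa m)}$. The ratio $\det\mathbf W_G/\lambda^d$ always lies in $[1,(1+T^3)^d]$. Hence each emptying of a buffer removes at most $\kappa md\ell\le N_m/2$ rounds. A buffer is therefore emptied with between $N_m$ and $3N_m/2$ rounds, and
$$m\le N_m/2\le|G|\le3N_m/2\lesssim m .$$

At most half of the rounds that enter a buffer reach the next one. So at most $1+\log_2T\le\ell$ buffers are used. By induction on $i$, the successive groups of rounds entering buffer $i$ lie in disjoint, increasing time intervals. Each emptying takes consecutive groups, so the batches of layer $i$ have the same property.

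In a block, each $\det\mathbf V_j$ doubles at most $d\log_2(1+T)$ times. There are at most $\ell$ levels, which gives $\lesssim1$ phases per block. The epoch has at most $\lceil\epsilon^2T\rceil\le2\epsilon^2T$ blocks. Each phase, finished or not, leaves at most $\ell N_m$ rounds in the buffers. ∎

Since the batches of a layer lie in disjoint intervals, we also have
$$\sum_GD_G\le\ell\bar B.\tag{3}$$

### A.2 Filtrations

View the agent and the environment as functions of independent random seeds. For each $J$, define the *extended run* that uses the same seeds but ignores the alarms of epoch $J$. It agrees with the true run up to and including the last round of that epoch. All probabilistic statements on epoch $J$, including Lemma 2, refer to its extended run. Inequalities that hold at all times of the extended run then hold throughout the true epoch.

Let $\mathcal F_t$ be generated by $\theta_\star^t$ and by the parameters, coins, actions and rewards of the rounds before $t$. The coin of round $t$ is independent of $\mathcal F_t$.

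Let $\mathcal G_t$ be generated by $\mathcal F_t$ and *all* the agent's coins. Future coins are independent of everything up to round $t$, so $\mathbb E[\eta_t\mid\mathcal G_t]=0$. Given $\mathcal G_t$, the noise $\eta_t$ lies in an interval of length one.

During a phase the predictors are frozen. By Assumption 2, the actions of the phase, its end and all its batches are then functions of the coins and of the state at the start of the phase. Consequently, for the $q$-th batch $G$ of a given layer, $\tau=\min G$ is a $\mathcal G$-stopping time, and
$$G,\quad(x_s)_{s\in G}\quad\text{and}\quad e\quad\text{are }\mathcal G_\tau\text{-measurable}.\tag{4}$$
If there is no $q$-th batch we set $\tau=T+1$ and take its score to be zero.

### A.3 Proof of Lemma 2

Let $\mathbf X$ be the matrix with rows $(x_s^\top)_{s\in G}$. Set $\mathbf P=\mathbf X\mathbf W_G^{-1}\mathbf X^\top$ and $\mathbf Q=\mathbf P-\operatorname{diag}\mathbf P$. Then
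$$0\preceq\mathbf P\preceq\mathbf I,\qquad \operatorname{rank}\mathbf P\le d,\qquad \mathbf P_{ss}\le\frac1{\kappa m}.$$
With $\psi(z)=\min\{K,z^\top\mathbf Qz\}$ we have $Z_G=\psi(\xi)$ and $Z_G^0=\psi(e+\eta)$. Both arguments lie in the cube $[-2,2]^G$. On this cube,
$$\|z\|_{\mathbf P}^2-\beta^2\le\|z\|_{\mathbf P}^2-4d\le z^\top\mathbf Qz\le\|z\|_{\mathbf P}^2\le4T.\tag{5}$$
In particular $-\beta^2\le\psi\le K$.

**Reaction.** At a point of the cube where $z^\top\mathbf Qz\le K$, we have $\|\mathbf Pz\|^2\le\|z\|_{\mathbf P}^2\le17\beta^2$ and $\|(\operatorname{diag}\mathbf P)z\|^2\le4d\le\beta^2$. The gradient $2\mathbf Qz$ thus has norm at most $11\beta$. Elsewhere $\psi$ is locally constant. So $\psi$ is $11\beta$-Lipschitz on the cube, and
$$|Z_G-Z_G^0|\le11\beta\|\omega\|\le11\beta\sqrt{|G|}\,D_G\lesssim\sqrt m\,D_G .$$

**Non-linearity.** Let $v=c_\mu(\theta_\star^\tau-\hat\theta_j)$, so that $\|v\|\le1$. By the mean value theorem, $\langle x_s,v\rangle=\gamma_se_s$ with $\gamma_s\in[1/R_\mu,1]$. Therefore
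$$\|e\|_{\mathbf P}^2=\|\mathbf X^\top e\|_{\mathbf W_G^{-1}}^2\ge2\langle e,\mathbf Xv\rangle-\|v\|_{\mathbf W_G}^2\ge\sum_s(2\gamma_s-\gamma_s^2)e_s^2-\lambda\ge\frac{\|e\|^2}{R_\mu}-\lambda.\tag{6}$$
Since $\kappa\ge2R_\mu$, this gives
$$\frac{\|e\|^2}{2R_\mu}-\lambda\le e^\top\mathbf Qe\le\|e\|^2.\tag{7}$$
For later use, Cauchy–Schwarz also gives, for each $s\in G$,
$$e_s^2\le R_\mu^2\langle x_s,v\rangle^2\le R_\mu^2\,\mathbf P_{ss}\|v\|_{\mathbf W_G}^2\le\frac{R_\mu^2(\|e\|^2+\lambda)}{\kappa m}.\tag{8}$$

**Noise.** Work conditionally on $\mathcal G_\tau$. By (4), $\mathbf Q$ and $e$ are fixed. The $\eta_s$ are martingale differences and $\mathbf Q$ has zero diagonal, so
$$\mathbb E\big[(e+\eta)^\top\mathbf Q(e+\eta)\big]=e^\top\mathbf Qe.$$
Together with (7), this yields $\mathbb E Z_G^0\le\min\{K,\|e\|^2\}\le KE_G$.

Apply the Azuma–Hoeffding inequality to the projections of $\eta$ on the at most $d$ eigenvectors of $\mathbf P$ with non-zero eigenvalue. We obtain
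$$\mathbb P\big(\|\eta\|_{\mathbf P}>\beta\mid\mathcal G_\tau\big)\le2de^{-2\ell}\le\frac1{4T^2}.\tag{9}$$
The lower bound follows from two cases.

- Suppose $\|e\|_{\mathbf P}\le3\beta$. By (5), the clipping is inactive when $\|\eta\|_{\mathbf P}\le\beta$, and otherwise it removes at most $4T$. Hence $\mathbb EZ_G^0\ge e^\top\mathbf Qe-1/T\ge E_G/(2R_\mu)-2/T$.
- Suppose $\|e\|_{\mathbf P}>3\beta$. By (5), $Z_G^0\ge3\beta^2$ when $\|\eta\|_{\mathbf P}\le\beta$, and $Z_G^0\ge-\beta^2$ otherwise. Hence $\mathbb EZ_G^0\ge\beta^2\ge E_G$. ∎

### A.4 The good event

Let $M_j$ be the number of rounds $t$ of the epoch, played at any level, such that
$$\max_{x\in\mathcal A_{t,j}}\big|\mu(\langle x,\theta_\star^t\rangle)-\hat f_j(x)\big|>\Delta_j/2.\tag{10}$$
The event $\mathcal E$ requires the following five properties, in every epoch and for all indices.

**(E1)** *Each block has at most $2/(\epsilon\Delta_j)+\ell$ rounds of level $j$, and at most $2/\epsilon+\ell$ idle rounds.* Each bound fails with probability at most $e^{-\ell}$, by Chernoff's inequality. It follows that the epoch has $\lesssim\epsilon T/\Delta_j$ rounds of level $j$ and $\lesssim\epsilon T$ idle rounds.

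**(E2)** *At all times in each block, $\|\sum_{s\in\mathcal D_j}\eta_sx_s\|_{\mathbf V_j^{-1}}\le\beta$.* The noise is conditionally $\frac12$-sub-Gaussian and the arms are predictable for $\mathcal G_t$. Theorem 1 of Abbasi-Yadkori et al. (2011) then states that, with probability $1-e^{-\ell}$, the squared norm stays below $\frac14\log\det\mathbf V_j+\frac\ell2\le\beta^2$.

**(E3)** *Every batch has $\|\eta\|_{\mathbf P}\le\beta$.* The failure probability is given by (9).

**(E4)** *For each layer and each $q\le T$, the sum of $Z_G^0-\mathbb E[Z_G^0\mid\mathcal G_{\min G}]$ over the first $q$ batches is at most $K\sqrt{2q\ell}$ in absolute value.* Each batch of a layer ends before the next one starts, so these terms are martingale differences. Azuma–Hoeffding bounds each failure probability by $2e^{-\ell}$.

**(E5)** *At all times, $\epsilon M_j/(d\Delta_j)\le2(n_j+\ell)$.* To see this, note that the prediction error at $x$ lies between $c_\mu$ and $k_\mu$ times $|\langle x,\theta_\star^t-\hat\theta_j\rangle|$. The maximum in (10) is thus at most $2dR_\mu$ times the largest error on the spanner. So when the $\mathcal F_t$-measurable condition (10) holds, some spanner arm has error above $a\Delta_j$. Let $Y_t$ indicate that round $t$ is a mispredicted level-$j$ round. Under (10) we then have $\mathbb E[Y_t\mid\mathcal F_t]\ge\epsilon/(d\Delta_j)$. The process $\exp\big(\sum_{s\le t}(\frac12\mathbb E[Y_s\mid\mathcal F_s]-Y_s)\big)$ is a supermartingale. By Ville's inequality it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

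Each family contains at most $T^5$ events, each failing with probability at most $2de^{-\ell}$. Hence $\mathbb P(\mathcal E)\ge1-10dT^5e^{-\ell}\ge1-\delta$. We assume $\mathcal E$ until the end of Appendix B.

### A.5 Proof of Lemma 3

By (E1) and Lemma 1, there are $\lesssim\epsilon T/(\Delta_jm)$ batches. Sum (E4) over the layers, and use (3) with the first part of Lemma 2:
$$\Big|S_{j,m}-\sum_G\mathbb E[Z_G^0\mid\mathcal G_{\min G}]\Big|\lesssim\sqrt{\frac{\epsilon T}{\Delta_jm}}+\sqrt m\bar B\le\rho .$$
By Lemma 2, the sum of conditional means lies between $E_{j,m}/(2R_\mu)-2$ and $KE_{j,m}$. Since $\sqrt m\le1/\Delta_j$,
$$\frac{A_j}{\sqrt m}\ge\frac{\epsilon^2T}{\Delta_j\sqrt m}\ge\epsilon^2T\ge1,\tag{11}$$
so the additive constant is absorbed in $\rho$. ∎

## Appendix B. Regret bound

### B.1 Proof of Lemma 4

**Error in one block.** Consider the part of a block played so far. Let $\theta^\circ$ be its first parameter, and let $D$ be $k_\mu$ times its variation. Let $n$ be its number of level-$j$ rounds, so that $n\lesssim1/(\epsilon\Delta_j)$ by (E1).

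At the start of a phase, put $v=c_\mu(\hat\theta_j-\theta^\circ)$. First-order optimality in (1) gives $\sum_{s\in\mathcal D_j}(\hat f_j(x_s)-r_s)\langle x_s,v\rangle\le0$. Also, $r_s-\mu(\langle x_s,\theta^\circ\rangle)$ differs from $\eta_s$ by at most $D$. With (E2) we get
$$\sum_{s\in\mathcal D_j}\langle x_s,v\rangle^2\le\sum_{s\in\mathcal D_j}\big(\hat f_j(x_s)-\mu(\langle x_s,\theta^\circ\rangle)\big)\langle x_s,v\rangle\le(\beta+\sqrt nD)\|v\|_{\mathbf V_j}.$$
Since $\|v\|\le1$, this implies $\|v\|_{\mathbf V_j}\le1+\beta+\sqrt nD$.

One round at most doubles $\det\mathbf V_j$, so the determinant grows by a factor at most $4$ during the phase. As $\mathbf V_j$ is increasing, it stays below $4$ times its initial value in the semidefinite order. The level-$j$ rounds of the phase therefore satisfy
$$\sum_t\langle x_t,v\rangle^2\le3(1+\beta+\sqrt nD)^2 .$$
For a round $t$ in a batch of this phase, $|e_t|\le R_\mu|\langle x_t,v\rangle|+D$. Summing over the $\lesssim1$ phases, the batches of window $m$ in the block satisfy
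$$\sum_G\|e\|^2\lesssim1+nD^2 .$$

If $nD^2\le1$, then $\sum_GE_G\lesssim1$. Otherwise, use $E_G\le\|e\|$ and Cauchy–Schwarz over the at most $n/m$ batches, which gives $\sum_GE_G\lesssim nD/\sqrt m$. Summing over the blocks,
$$E_{j,m}\lesssim\epsilon^2T+\frac{\bar B}{\epsilon\Delta_j\sqrt m}.\tag{12}$$

**The two tests.** Suppose $\bar B\le\epsilon^3T$. By (11) and (12), $E_{j,m}\lesssim A_j/\sqrt m$. Moreover $\sqrt m\bar B\le\bar B/\epsilon\le\epsilon^2T\le A_j/\sqrt m$. Lemma 3 then gives $S_{j,m}\lesssim A_j/\sqrt m$.

Now take $m=\Delta_j^{-2}$. If $Z_G=K$, then $\|\xi\|_{\mathbf P}\ge4\beta$ by (5). With (E3) this gives $\|e\|+\sqrt{|G|}D_G\ge3\beta\ge2$, and hence $E_G+\sqrt{|G|}D_G\ge1$. By (3) and (12),
$$F_j\lesssim E_{j,m}+\bar B/\Delta_j\lesssim\epsilon^2T+\bar B/\epsilon\lesssim\epsilon^2T .$$

None of the exponents hidden so far depends on $C_0$. Take $C_0$ at least as large as those in the bounds on $S_{j,m}$ and $F_j$. Then (2) never holds when $\bar B\le\epsilon^3T$. ∎

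From now on $C_0$ is fixed, so $\Lambda\lesssim1$.

### B.2 Proof of Lemma 5

Write $\Delta=\Delta_j$ and $A=A_j$. Condition (2) is false before the last round of the epoch, and one round creates at most $\ell$ batches per window. Throughout the epoch we thus have $S_{j,m}\lesssim A/\sqrt m$ and $F_j\lesssim\epsilon^2T$.

For any window, the rounds outside batches contribute $\lesssim\Delta^2m\epsilon^2T\le\epsilon^2T$ to $\Delta^2n_j$, by Lemma 1. A mispredicted round $s$ inside a batch $G$ satisfies $|e_s|>a\Delta/2$ or $D_G>a\Delta/2$.

**Using the scores.** The contribution of a batch to $\Delta^2n_j$ is at most
$$\min\Big\{\frac{4\|e\|^2}{a^2},\ \Delta^2|G|\Big\}+\frac{2\Delta|G|D_G}{a}\lesssim E_G+\sqrt m\,D_G,$$
because $|G|\lesssim m\le\Delta^{-2}$. By (3), (11) and Lemma 3, for every window $m$,
$$\Delta^2n_j\lesssim\frac A{\sqrt m}+\sqrt m\,\bar B.\tag{13}$$

**Using the count.** Take $m=\Delta^{-2}$. Consider a batch with $Z_G<K$ and $D_G\le D^\star:=\min\{a\Delta/2,\beta/\sqrt{2N_m}\}$. By (5) and (E3),
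$$\|e\|_{\mathbf P}\le\|\xi\|_{\mathbf P}+\|\eta\|_{\mathbf P}+\|\omega\|\le(\sqrt{17}+2)\beta\le7\beta .$$
Then (6) gives $\|e\|^2+\lambda\le50R_\mu\beta^2$, and (8) gives
$$e_s^2\le\frac{50R_\mu^3\beta^2\Delta^2}{\kappa}=\frac{a^2\Delta^2}4\qquad\text{for all }s\in G .$$
Such a batch contains no mispredicted round.

By (3), the other batches number at most $F_j+\ell\bar B/D^\star\lesssim\epsilon^2T+\bar B/\Delta$. Each contributes at most $\Delta^2|G|\lesssim1$. Therefore
$$\Delta^2n_j\lesssim\epsilon^2T+\bar B/\Delta.\tag{14}$$

**Choosing the window.**

- If $\bar B\le A\Delta^2$, use (14) and $\bar B/\Delta\le\sqrt{A\bar B}$.
- If $\bar B\ge A$, use (13) with $m=1$.
- Otherwise $1<\sqrt{A/\bar B}<1/\Delta$. Use (13) with $\sqrt m$ a power of two within a factor $2$ of $\sqrt{A/\bar B}$.

Each case gives the claimed bound. ∎

### B.3 Proof of Lemma 6

Fix a round $t$ and an optimal arm $x_\star$. Suppose that $x_\star\in\mathcal A_{t,j}$ and that (10) fails at level $j$. Then $\hat f_j(x_\star)\ge\max_{\mathcal A_{t,j}}\hat f_j-\Delta_j$, so $x_\star\in\mathcal A_{t,j+1}$. Moreover, every arm of $\mathcal A_{t,j+1}$ has gap at most $2\Delta_j=4\Delta_{j+1}$.

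Let $i$ be the first level at which (10) holds, with $\Delta_i=0$ if there is none. Gaps in $\mathcal A_{t,0}$ are at most $1$. By induction, and because the sets are nested, playing at level $j$ costs at most $4\max\{\Delta_j,\Delta_i\}$.

By (E1), the terms $4\Delta_j$ and the idle rounds add up to $\lesssim\epsilon T$. The remaining regret is at most $4\sum_j\Delta_jM_j$. Finally $M_j\le T$, and (E5) gives
$$\Delta_jM_j\lesssim\frac{\Delta_j^2n_j}{\epsilon}+\frac1\epsilon\le\frac{\Delta_j^2n_j}{\epsilon}+\epsilon T .\qquad∎$$

### B.4 Proof of Theorem 1

By Lemma 5 and the definition of $A_j$,
$$\frac{\Delta_j^2n_j}{\epsilon}\lesssim\epsilon T+\sqrt{\frac{T\bar B}{\Delta_j}}+\frac{T^{1/4}\bar B^{1/2}}{\epsilon^{3/4}\Delta_j^{1/4}}+\frac{\bar B}\epsilon .$$
We take the minimum with $\Delta_jT$ term by term. The inequality $\min\{x,y\}\le x^py^{1-p}$, with $p=1/3$ and then $p=1/5$, gives
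$$\min\Big\{\Delta_jT,\sqrt{\frac{T\bar B}{\Delta_j}}\Big\}\le\bar B^{1/3}T^{2/3},\qquad\min\Big\{\Delta_jT,\frac{T^{1/4}\bar B^{1/2}}{\epsilon^{3/4}\Delta_j^{1/4}}\Big\}\le\frac{(T\bar B)^{2/5}}{\epsilon^{3/5}} .$$
By Lemma 6, the regret of the epoch is
$$\lesssim\epsilon T+\bar B^{1/3}T^{2/3}+(T\bar B)^{2/5}\epsilon^{-3/5}+\bar B/\epsilon .$$
This also holds trivially when $J=0$.

Every epoch has $\epsilon\ge U/T$, which bounds the last two terms by $T\bar B^{2/5}U^{-3/5}+T\bar B/U$. The first epoch has $\epsilon T\le2U$. Any later epoch follows an alarm at precision $\epsilon/2$, so Lemma 4 gives $\epsilon T\le2\bar B^{1/3}T^{2/3}$. There are at most $\ell$ epochs, $\bar B\le R_\mu B_{T,\star}$, and $R_T\le T$. The theorem follows. ∎

## Appendix C. Lower bounds

Here $c$, $C$ and $c_i$ denote positive constants that depend only on $c_\mu$. The values of $c$ and $C$ may change from line to line.

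### C.1 Proof of Theorem 2

Call arm $0$ *safe* and arm $1$ *risky*. The safe mean $p_0=\mu(0)$ lies in $[c_\mu,1-c_\mu]$. For $\Delta\le c_\mu/8$, every value in $[p_0-3\Delta,p_0+\Delta]$ is an attainable risky mean and lies in $[c_\mu/2,1-c_\mu/2]$. Changing the risky mean by $h$ moves the parameter by at most $h/c_\mu$.

**Step 1: the first two terms.** This is the argument of Besbes et al. (2014). For an integer $H\le T$, take $\lfloor T/H\rfloor$ intervals of length $H$. On each, let the risky mean be $p_0\pm\Delta$ with an independent uniform sign, where $\Delta=c_1/\sqrt H$. Keep the last value until round $T$.

For small $c_1$, Pinsker's inequality shows that, given the past, the two laws of an interval are within total variation $1/2$. The agent thus plays the wrong arm with probability at least $1/4$ in each round of each interval. Its regret is at least $\Delta T/8$.

The choice $H=T$ has no variation and gives $U\ge c\sqrt T$. If $B\ge T^{-1/2}$, the choice $H=\lceil(T/B)^{2/3}\rceil$ has variation at most $B$ for small $c_1$, and gives
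$$\mathfrak R(B)\ge c\min\{T,B^{1/3}T^{2/3}\}.$$
For smaller $B$ this inequality follows from $\mathfrak R(B)\ge U\ge c\sqrt T$.

It remains to prove $\mathfrak R(B)\ge c\Delta T$ for
$$\Delta=c_2\min\big\{1,\ \max\{B/U,\ B^{2/5}U^{-3/5}\}\big\},\tag{15}$$
where $c_2$ is small. We may assume $\Delta T\ge18U$, since otherwise $\mathfrak R(B)\ge U$ suffices.

**Step 2: parameters.** Let $c_0$ be a small constant, chosen before $c_2$. Set
$$n=\Big\lceil\frac{8U}\Delta\Big\rceil,\qquad m=\max\Big\{1,\Big\lfloor\frac{c_0}{2n\Delta^4}\Big\rfloor\Big\},\qquad g=\Big\lceil\frac nm\Big\rceil .$$
For small $c_2$ we have $\Delta\le U$, so $n\le9U/\Delta\le T/2$. Also $n\Delta^2\ge8U\Delta\ge144U^2/T\ge c$. For small $c_0$ this gives $m\le n$, and hence $g\le2n/m$. Therefore
$$m=1\quad\text{or}\quad gm^2\Delta^4\le c_0.\tag{16}$$
Since $m\ge\max\{1,c_0/(4n\Delta^4)\}$, we also have, by (15),
$$g\sqrt m\,\Delta^2\le\frac{2n\Delta^2}{\sqrt m}\le C\min\{U\Delta,\ U^{3/2}\Delta^{5/2}\}\le Cc_2B.\tag{17}$$

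**Step 3: the environments.** Under $\mathbb P_0$, the risky mean is constant and equal to $p=p_0-\Delta$. Under $\mathbb Q$, it equals $p+2\sigma\Delta$, where the hidden sign $\sigma$ is initially uniform. For a string $y$ of risky rewards, the likelihood ratios of the two signs relative to $\mathbb P_0$ are
$$L_\pm(y)=\prod_i(1\pm\zeta_i),\qquad\zeta_i=\frac{2\Delta(y_i-p)}{p(1-p)},\qquad|\zeta_i|\le\frac{4\Delta}{c_\mu}\le\frac12 .$$
Split the risky pulls into consecutive groups of $m$. After each of the first $g$ groups, with rewards $y$, the environment flips $\sigma$ with probability
$$\frac{\max\{L_\sigma(y)-L_{-\sigma}(y),0\}}{2L_\sigma(y)} .$$

Before the flip, the two signs carry weights $L_+(y)/2$ and $L_-(y)/2$. After it, each carries weight $\bar L(y)/2$, where $\bar L=(L_++L_-)/2$. By induction, the sign at the start of each group is uniform and independent of the observed history. Like the insider of Kyle (1985), the environment acts so as to leave no trace in the observations.

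Each group ends in a flip with probability at most $\frac14\mathbb E_0|L_+-L_-|\le C\sqrt m\,\Delta$, by Pinsker's inequality. A flip moves the parameter by at most $4\Delta/c_\mu$. So (17) gives, for small $c_2$,
$$\mathbb E_{\mathbb Q}[B_{T,\star}]\le Cg\sqrt m\,\Delta^2\le B/64.\tag{18}$$

**Step 4: the drift is not noticed.** Under $\mathbb P_0$, read the risky rewards from an i.i.d. sequence drawn in advance. Let $\Pi_i$ be the product of $\bar L$ over its first $i$ groups. Let $\mathcal H$ be the event on which the following three conditions hold.

1. The risky arm is pulled at most $n$ times.
2. $\Pi_i\ge1/2$ for all $i\le g$.
3. $L_+\ge1/2$ on every proper prefix of each of the first $g$ groups.

The expected number of risky pulls under $\mathbb P_0$ is at most $U/\Delta$. So condition 1 fails with probability at most $1/8$. If $m=1$, then $\bar L\equiv1$ and the only proper prefix is empty, so conditions 2 and 3 always hold. Otherwise, (16) gives $gm^2\Delta^4\le c_0$, and we bound their failure probabilities as follows.

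For condition 2 we use the second-moment method for mixtures (Ingster and Suslina, 2003). With $\nu=\mathbb E_0\zeta_1^2\le C\Delta^2$,
$$\mathbb E_0\bar L^2=\tfrac12\big[(1+\nu)^m+(1-\nu)^m\big]\le\cosh(m\nu)\le e^{m^2\nu^2/2}.$$
The martingale $(\Pi_i)_{i\le g}$ thus has mean one and variance at most $e^{Cc_0}-1$. By Kolmogorov's maximal inequality, condition 2 fails with probability at most $4(e^{Cc_0}-1)$.

For condition 3, we have $\log L_+\ge\sum_i\zeta_i-Cm\Delta^2$ on any prefix, and $m\Delta^2\le\sqrt{c_0}$. For small $c_0$, a failure requires a partial sum $\sum_i\zeta_i\le-1/2$ in some group. By Hoeffding's maximal inequality and $e^{-x}\le x^{-2}$, this has probability at most
$$g\exp\big(-c/(m\Delta^2)\big)\le Cgm^2\Delta^4\le Cc_0 .$$

The constants in these two bounds do not depend on $c_0$. So $\mathbb P_0(\mathcal H)\ge1/2$ for small $c_0$.

**Step 5: regret.** Let $\sigma_t$ be the sign at round $t$. Consider a history that ends with the choice $x_t=0$ and contains at most $n$ risky pulls. Suppose that these form $i$ complete groups followed by a proper prefix $y$. By Step 3, the joint density under $\mathbb Q$ of this history and of $\{\sigma_t=1\}$, relative to $\mathbb P_0$, is $\frac12\Pi_iL_+(y)$. On $\mathcal H$ this is at least $1/8$. Therefore
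$$\sum_{t=1}^T\mathbb Q(x_t=0,\sigma_t=1)\ge\frac18\sum_{t=1}^T\mathbb P_0(\{x_t=0\}\cap\mathcal H)\ge\frac{T-n}{16}\ge\frac T{32}.$$
Each such round has regret $\Delta$.

Finally, freeze the parameter as soon as a flip would take the variation above $B$. The resulting environment satisfies $B_{T,\star}\le B$ surely. By (18) and Markov's inequality, it differs from $\mathbb Q$ with probability at most $1/64$. Its expected regret is therefore at least $\Delta T/64$. ∎

### C.2 Proof of Corollary 1

By Theorems 1 and 2, it suffices to compare the curves $\Phi_U$ with $\mathfrak R^\star$.

1. Optimality at $B=T^\alpha$ requires $U\le T^{(2+\alpha)/3}$, up to logarithms. The last two terms of $\Phi_U$ decrease in $U$, so this value is the best choice. At $B=T^\gamma$, their exponents are $(3+2\gamma-\alpha)/5$ and $\gamma+(1-\alpha)/3$. These are at most $(2+\gamma)/3$ exactly when $\gamma\le1+3\alpha$ and $\gamma\le(1+\alpha)/2$, respectively. If $\alpha'$ violates one of these conditions, so does some $\gamma\in[\alpha,\alpha']$ with $\gamma<1$. At this $\gamma$, the cap at $T$ does not close the gap.

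2. We have $\Phi_{\sqrt T}(1)\asymp T^{7/10}$.

3. At $B=0$ the ratio is $U/\sqrt T$, and at $B=U$ it is of order $(T/U)^{1/3}$. The larger of the two is at least of order $T^{1/8}$. Conversely, take $U=T^{5/8}$. For $B\le U$, each term of $\Phi_U(B)$ is at most $T^{1/8}(\sqrt T+B^{1/3}T^{2/3})$. For $B>U$, we have $T\le T^{1/8}B^{1/3}T^{2/3}$. ∎

### C.3 Proof of Proposition 1

Let $U=\mathfrak R'(0)$, which is positive by Step 1 above. Let $\Delta=c_2\min\{1,\sqrt{B/U}\}$. As before, we may assume $\Delta T\ge16U$. Let $n=\lfloor c_0/\Delta^2\rfloor$, which is at least $1$ for small $c_2$. Cut the horizon into $g=\lceil16U/(\Delta n)\rceil\le T$ intervals of length at most $2T/g$.

The arms are $0$ and $(1,z_t)/\sqrt2$, for a unit vector $z_t\in\mathbb R^2$. The parameter is $2\sqrt2(-\Delta,u)$ and rewards are Bernoulli. The risky mean is then $p+\langle z_t,u\rangle$, with $p=1/2-\Delta$. Under $\mathbb P_0$ we set $u=0$. Under $\mathbb Q$, the vector $u$ is drawn in advance, uniformly from $\{\pm2\Delta\}^2$ and independently on each interval. The variation is at most $C(g-1)\Delta\le CU\Delta^2\le B$ for small $c_2$.

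For each of the four values of $u$, let $L_u$ be the likelihood ratio against $\mathbb P_0$ of the risky rewards seen so far in the current interval. In both environments, choose $z_t$ orthogonal to $\sum_uuL_u$. A risky reward $y$ multiplies $L_u$ by
$$1+\frac{\langle z_t,u\rangle(y-p)}{p(1-p)},$$
so $\sum_uL_u=4$ at all times. The history thus has the same law under $\mathbb P_0$ and $\mathbb Q$, and the posterior probability of $u$ under $\mathbb Q$ is $L_u/4$.

We discard three kinds of rounds.

- **Risky rounds.** Their expected number is at most $U/\Delta\le T/16$.
- **Rounds of intervals with more than $n$ risky pulls.** Their expected number is at most $\frac U{\Delta n}\cdot\frac{2T}g\le T/8$.
- **Rounds of intervals in which some $L_u$ drops below $1/2$ within the first $n$ risky pulls.** Under $\mathbb P_0$, each $L_u$ stopped after $n$ pulls is a martingale with second moment at most $(1+C\Delta^2)^n$. For small $c_0$, Kolmogorov's inequality bounds the expected number of these rounds by $T/8$.

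At least $T/2$ rounds remain in expectation. In each of them the agent plays the safe arm. With conditional probability at least $1/8$, the signs of $u$ match those of $z_t$, so that $\langle z_t,u\rangle\ge2\Delta$ and the round has regret at least $\Delta$. Hence $\mathfrak R'(B)\ge\Delta T/16$. ∎
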